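# The critical gap exponent for estimating the number of significant components in high-dimensional PCA when the population density has a sharp edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the gap between the dominant and the remaining population eigenvalues can be if the number of dominant ones is to be estimated consistently. We use the spiked model of Bai, Choi and Fujikoshi (2018), with $p/n\to c\in(0,\infty)$ and a fixed number of bounded spikes. Suppose that the underlying i.i.d. variables have exponential tails and a bounded density of order $t^{\beta-1}$ at distance $t$ from the lower end of its support, where $1\le\beta<2$ is known. We construct a polynomial-time estimator that is strongly consistent, for arbitrary eigenvectors, when the gap is at least $n^{-\gamma}$ with $\gamma<1/\beta-1/2$. Under a Hellinger-type condition on the density we prove a matching lower bound: for every $\gamma>1/\beta-1/2$ and every sufficiently large fixed $k$, no procedure can distinguish $k-1$ spikes from $k$. The critical exponent is $1/6$ for the chi-square population with three degrees of freedom, and $1/2$ for the exponential and uniform populations.

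*Key words and phrases.* Consistency, dimensionality, gap condition, minimax lower bound, nonregular density, principal component analysis, spiked model.

## 1. Introduction

A principal component analysis (PCA) requires a decision on how many components to keep. In the spiked model this is an estimation problem. We observe

$$\mathbf y_j=\boldsymbol\mu+\sigma\boldsymbol\Sigma^{1/2}\mathbf x_j,\qquad j=1,\dots,n,\tag{1.1}$$

where the entries of the $p$-vectors $\mathbf x_j$ are i.i.d. with mean 0, variance 1 and density $f$. The matrix $\boldsymbol\Sigma^{1/2}$ is the positive definite square root of $\boldsymbol\Sigma$, whose eigenvalues satisfy

$$\lambda_1\ge\cdots\ge\lambda_k>\lambda_{k+1}=\cdots=\lambda_p=1.\tag{1.2}$$

The number $k$ of significant components is unknown. We call $\lambda_k-1$ the gap.

Bai, Choi and Fujikoshi (2018), hereafter BCF, studied AIC and BIC when $p/n\to c$. With bounded spikes, a finite fourth moment and $o(p)$ candidate models, AIC is strongly consistent when the gap exceeds a constant that depends only on $c$ and is larger than $\sqrt c$. BIC and its singular version need a gap of order $\log n$ [Drton, McCormack and Windisch (2026)]. Other criteria lower the requirement to $\sqrt c$; see Passemier and Yao (2014), Chakraborty, Mukherjee and Chakrabarti (2020) and Hu et al. (2020). Below $\sqrt c$, a spike produces no outlying sample eigenvalue [Baik, Ben Arous and Péché (2005), Baik and Silverstein (2006)]. For normal data it then cannot be detected consistently [Onatski, Moreira and Hallin (2013)]. BCF (Section 3.3) suggest informally that the true model cannot be identified without such outliers.

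For nonnormal data, the constant can be lowered by transforming the entries. Perry et al. (2018) proved this for spiked Wigner matrices, and noted that atoms in the noise make every fixed spike detectable. Montanari, Ruan and Yan (2018) used such transformations for matrix denoising. The closest work for model (1.1) is that of Jung, Chung and Lee (2021, 2023). For smooth, positive, symmetric densities and delocalized eigenvectors, they obtain outliers above a smaller positive constant, which depends on the Fisher information of $f$. We know of no earlier result for (1.1) that gives the rate at which the gap may tend to zero.

We determine this rate for densities with a sharp edge. One such density, the standardized $\chi^2_3$, is among the five used in the simulations of BCF. If $f$ is of order $t^{\beta-1}$ at distance $t$ from its edge, the critical exponent is

$$\gamma_\beta=\frac1\beta-\frac12.\tag{1.3}$$

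Theorem 3.1 assumes bounded spikes and the edge condition $(\mathrm E_\beta)$ of Section 2, with $1\le\beta<2$. It shows that $\boldsymbol\Sigma$ can be estimated in operator norm with error $n^{-\gamma_\beta+o(1)}$, so a gap of this order suffices. The estimator uses only the data and $\beta$. Theorem 3.2 assumes the Hellinger-type condition $(\mathrm H_\beta)$ and $k\ge3$. It shows that a gap $n^{-\gamma}$ does not suffice if $\gamma>\gamma_\beta+4/(\beta k)$, even when $f$, $\boldsymbol\mu$ and $\sigma$ are known. Hence $\gamma_\beta$ is the exact exponent for estimators that, like those of BCF, are to be consistent for every fixed $k$.

The upper bound rests on the classical fact that such an edge can be located with error $n^{-1/\beta}$ [Ibragimov and Has'minskii (1981)]. We repeatedly whiten the data and correlate a function of each coordinate with the other coordinates. This idea comes from independent component analysis; see Pham (2000) and Chen and Bickel (2006).

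For the lower bound, a comparison with pure noise does not give the right exponent, because very weak spikes already push observations outside the support of $f$. Instead we join $k$ hidden directions in a cycle, with or without a change of sign. The two matrices agree locally but have different ranks. Related uses of cycles and hypercontractivity occur in lower bounds for streaming algorithms [Verbin and Yu (2011), Li and Woodruff (2016)].

Section 2 gives the conditions and four lemmas. Section 3 states and proves the main results, and Section 4 applies them to specific populations. Section 5 lists open questions. The lemmas are proved in the Appendix.

## 2. Notation and preliminary lemmas

We use the following conditions on the model.

**(C1)** $p/n\to c\in(0,\infty)$.

**(C2)** The numbers $k\ge0$ and $\sigma>0$ are fixed, and $\lambda_1\le\bar\lambda$ for a constant $\bar\lambda$.

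**(C3)** $\lambda_k\ge1+n^{-\gamma}$. This is void if $k=0$.

The mean and the eigenvectors are arbitrary and may depend on $n$. An estimator $\hat k$ is *consistent at exponent* $\gamma$ if $P(\hat k=k)\to1$ along every sequence of parameters satisfying (C2) and (C3). Our two conditions on the law of an entry $x$ are as follows.

**$(\mathrm E_\beta)$** The density $f$ is bounded and $Ee^{|x|/C}<\infty$. For some $x_0$, it vanishes on $(-\infty,x_0)$, and

$$C^{-1}t^{\beta-1}\le f(x_0+t)\le Ct^{\beta-1}\qquad(0<t<1/C).$$

**$(\mathrm H_\beta)$** We have $\sup_{t>0} t^4P(|x|>t)<\infty$, and

$$\int\sup_{|t|\le\varrho}\Big(\sqrt{f(x+t)}-\sqrt{f(x)}\Big)^2dx\le C\varrho^\beta\qquad(0<\varrho\le1).$$

Throughout, $C$ is a constant that may change from line to line, and $n$ is large. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The relation $a\preceq b$ means $a\le b(\log n)^C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. These bounds are uniform over the parameters under consideration.

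We need three known results.

**(R1)** If independent variables $x_l$ have densities bounded by $M$ and $\sum a_l^2=1$, then $\sum a_lx_l$ has density bounded by $\sqrt2M$ [Rudelson and Vershynin (2015)].

**(R2)** Let $\mathbf M_j$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf M_j\|\le R$. Let $v$ bound both $\|\sum E\mathbf M_j\mathbf M_j^\top\|$ and $\|\sum E\mathbf M_j^\top\mathbf M_j\|$. Then [Tropp (2012)]

$$P\Big(\Big\|\sum\mathbf M_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\{-t^2/(2v+2Rt/3)\}.$$

**(R3)** If $v$ is a function on $\{\pm1\}^m$ with Fourier coefficients $\hat v(S)$, and $1\le q\le2$, then $\sum_S(q-1)^{|S|}\hat v(S)^2\le\|v\|_q^2$ [Bonami (1970)].

For the upper bound, put

$$\Lambda=e^{\sqrt{\log n}},\quad N=\lfloor n/\log n\rfloor,\quad K=\lceil\log n\rceil,\quad\delta=\Lambda^{18}n^{-1/\beta},\quad\varepsilon_n=\sqrt n\,\delta=\Lambda^{18}n^{-\gamma_\beta}.$$

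Note that $\Lambda=n^{o(1)}$ exceeds every power of $\log n$, and that $n\delta^\beta\ge\Lambda^{18}$ for $\beta\ge1$. In the upper bound we absorb $\sigma$ into the entries, so that they have variance $\sigma^2$. This preserves $(\mathrm E_\beta)$. Under that condition, Bernstein's inequality gives, for every fixed vector $\mathbf a$,

$$P(|\mathbf a^\top\mathbf x|>\|\mathbf a\|\log^2n)\le2e^{-(\log^2n)/C}.\tag{2.1}$$

The first two lemmas concern a coordinate whose edge is blurred by the others:

$$z=b+\xi+r,\qquad\xi=a(x_1-x_0),\qquad r=\sum_{l\ge2}e_lx_l,\qquad\eta^2=\sum_{l\ge2}e_l^2.\tag{2.2}$$

Here $b$ is arbitrary, $1/2\le a\le C$ and $\eta\le C$. Given $N$ independent copies of $z$, let $m$ be their minimum. Let $t$ be the smallest number in $\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$ for which $[m,m+t]$ contains at least $Nt^\beta/\log n$ of the copies. Put $t=1$ if there is none.

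**LEMMA 2.1.** *Suppose $(\mathrm E_\beta)$ holds with $1\le\beta<2$. Then, w.o.p., $|m-b|\preceq\delta+\eta$ and $t\preceq\delta+\eta$. Moreover, w.o.p., $t\le1/\Lambda$ implies $\eta\preceq t$.*

**LEMMA 2.2.** *Suppose $(\mathrm E_\beta)$ holds with $1\le\beta<2$. Let $w$ and $q$ be fixed numbers with $\delta\le w\le1/\Lambda$, $\eta\log^2n\le w/4$ and $|q-b-w|\le w/4$. Put $\pi=P(z<q)$ and $\phi=\min(z-q,0)$. Then $C^{-1}w^\beta\le\pi\le Cw^\beta$, and*

$$|E\phi x_1|\le C\pi w,\qquad|E\phi x_l-\sigma^2\pi e_l|\le C\pi|e_l|\eta/w\quad(l\ge2).$$

The next two lemmas serve the lower bound. In them, $h$ is an even integer of the same order as $n$.

**LEMMA 2.3.** *Suppose $(\mathrm H_\beta)$ holds with $0<\beta\le2$. Let $\varrho\ge n^{-C}$ and $h\varrho^\beta\le1$. For $\mathbf s\in\{\pm1\}^{2h}$, put $F(\mathbf z;t)=\prod_{i=1}^{2h}f(z_i-ts_i)$.*

*(i) If $\mathbf x$ has density $F(\cdot\,;0)$, then*

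$$E\Big[1-\inf_{|t|\le2\varrho}\frac{F(\mathbf x;t)}{F(\mathbf x;0)}\Big]\le C(h\varrho^\beta\log n)^{1/2}.$$

*(ii) There is a density $Q$, not depending on $\mathbf s$, with $\int\sup_{|t|\le\varrho}F(\mathbf z;t)^2/Q(\mathbf z)\,d\mathbf z\le n^C$.*

Fix $k$ and divide $2kh$ coordinates into $k$ blocks of $h$ pairs each. Let $\Omega$ be the group of arrays $\omega=(\omega_1,\dots,\omega_k)$ in which each $\omega_l\in\{\pm1\}^h$ has product 1. Since $h$ is even, changing $\omega_l$ to $-\omega_l$ preserves $\Omega$.

Let $\mathcal G$ be the group of coordinate permutations generated by two operations: permuting the pairs of a block, and swapping the two coordinates in an even number of pairs of a block. These act on $\Omega$ by permuting, and by negating, the corresponding entries of $\omega$. We write $E_\omega$ for the uniform average over $\Omega$.

**LEMMA 2.4.** *Let $P_\omega$, $\omega\in\Omega$, be densities on $\mathbb R^{2kh}$, and put $\bar P=E_\omega P_\omega$. Suppose that:*

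*(a) $P_{-\omega}=P_\omega$, and $P_{g\omega}(g\mathbf y)=P_\omega(\mathbf y)$ for all $g\in\mathcal G$;*

*(b) $\|P_\omega-\bar P\|_1\le n^{-\alpha}$ for some fixed $\alpha\in(0,1)$;*

*(c) $P_\omega\{P_\omega>n^C\bar P\}=o(1/n)$.*

*Then $\|E_\omega P_\omega^{\otimes n}-\bar P^{\otimes n}\|_1\to0$.*

Thus a sample that shares one hidden $\omega$ cannot be distinguished from a sample in which $\omega$ is drawn afresh for each observation.

## 3. Main results

### 3.1. The case $\gamma<\gamma_\beta$

Split the sample into batches of size $N$. One *round* takes a current estimate $\hat{\boldsymbol\Sigma}$ and an error level $\varepsilon$, and uses seven new batches. Write $\mathbf z=\hat{\boldsymbol\Sigma}^{-1/2}\mathbf y$.

1. From batch 1, compute for each coordinate $z_i$ its sample variance $v_i$ and the statistics $m_i,t_i$ of Lemma 2.1. Put $\hat\sigma^2=p^{-1}\sum v_i$. Call $i$ *light* if $t_i\le\varepsilon\Lambda^{-6}$ and $|v_i/\hat\sigma^2-1|\le\varepsilon\Lambda^{-3}$, and *heavy* otherwise.

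2. For light $i$, put $w_i=\Lambda^3t_i$ and $q_i=m_i+w_i$. Let $\hat\pi_i$ be the proportion of batch 2 with $z_i<q_i$. Put $\psi_i(\mathbf z)=\min(z_i-q_i,0)/\hat\pi_i$.

3. Group the light coordinates into classes according to the value of $w_i$. For a class $I$, let $\boldsymbol\psi_I=(\psi_i)_{i\in I}$ and
$$\mathbf G_1=\frac1N\sum_{j=1}^N\boldsymbol\psi_I(\mathbf z_j)(\mathbf z_j-\mathbf z_j')^\top,$$
where $\mathbf z_j$ and $\mathbf z_j'$ come from batches 3 and 4. Form $\mathbf G_2$ in the same way from batches 5 and 6. Let $V_I\subset\mathbb R^I$ be spanned by the leading $\min(2K,|I|)$ left singular vectors of $\mathbf G_1\mathbf G_2^\top$.

4. Let $\mathbf P$ be the orthogonal projection onto the sum of the spaces $V_I$, the heavy coordinate axes and the range of $\hat{\boldsymbol\Sigma}-\mathbf I$. Let $\mathbf S$ be the sample covariance matrix of the $\mathbf y$'s in batch 7. Return
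$$\mathbf I+[\mathbf P(\mathbf S/\hat\sigma^2-\mathbf I)\mathbf P]_K,$$
where $[\cdot]_K$ keeps the positive parts of the $K$ largest eigenvalues and sets the others to zero.

Start from $\hat{\boldsymbol\Sigma}=\mathbf I$, and run rounds with $\varepsilon=1,\Lambda^{-1},\Lambda^{-2},\dots$ as long as $\varepsilon\ge\varepsilon_n$. There are $O(\sqrt{\log n})$ rounds, so enough batches are available for large $n$. If a step is undefined, return $\mathbf I$. Denote the final estimate by $\hat{\boldsymbol\Sigma}_n$, and let $\hat k$ be the number of its eigenvalues above $1+\varepsilon_n$. The computation takes polynomial time.

**THEOREM 3.1.** *Suppose (C1), (C2) and $(\mathrm E_\beta)$ hold, with $1\le\beta<2$.*

*(i) Almost surely, $\|\hat{\boldsymbol\Sigma}_n-\boldsymbol\Sigma\|\le\varepsilon_n$ for all large $n$.*

*(ii) If (C3) holds with $\gamma<\gamma_\beta$, then $\hat k$ is strongly consistent.*

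**PROOF.** Suppose that the input of a round has the following properties:

- $\varepsilon_n\le\varepsilon\le1$, and either $\hat{\boldsymbol\Sigma}=\mathbf I$ or $\varepsilon\le1/\Lambda$;
- $\hat{\boldsymbol\Sigma}-\mathbf I$ is nonnegative definite of rank at most $K$;
- $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\bar\lambda\varepsilon$.

We show that the output has error at most $\varepsilon/\Lambda$ w.o.p. Part (i) then follows by induction and the Borel–Cantelli lemma. Part (ii) follows from Weyl's inequality, since $n^{-\gamma}>2\varepsilon_n$. Each bound below holds w.o.p., conditionally on the preceding batches.

*Step 1: light and heavy coordinates.* Put $\mathbf T=(\hat{\boldsymbol\Sigma}^{-1/2}-\boldsymbol\Sigma^{-1/2})\boldsymbol\Sigma^{1/2}$, so that $\mathbf z-E\mathbf z=(\mathbf I+\mathbf T)\mathbf x$. Then

$$\operatorname{rank}\mathbf T\le2K,\qquad\|\mathbf T\|\le C\varepsilon,\qquad\|\mathbf T\|_F\preceq\varepsilon,\qquad\|(\mathbf I+\mathbf T)^{-1}\|\le C.$$

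Also $1+T_{ii}\ge1/2$, because either $\mathbf T$ is nonnegative definite or $\|\mathbf T\|=o(1)$. Hence $z_i=b_i+\xi_i+r_i$ has the form (2.2), with $a=1+T_{ii}$ and $\eta_i^2=\sum_{l\ne i}T_{il}^2$. Lemma 2.1 gives

$$\sum_it_i^2\preceq p\delta^2+\|\mathbf T\|_F^2\preceq\varepsilon^2.\tag{3.1}$$

By (2.1), truncation and Hoeffding's inequality,

$$\big|v_i/\sigma^2-(1+T_{ii})^2-\eta_i^2\big|\preceq n^{-1/2}.$$

Averaging over $i$ gives $|\hat\sigma^2/\sigma^2-1|\preceq n^{-1/2}$. Since $\beta\ge1$, we have $n^{-1/2}\le\varepsilon\Lambda^{-18}$. It follows from these bounds, (3.1) and $\|\mathbf T\|_F\preceq\varepsilon$ that the number of heavy coordinates is $\preceq\Lambda^{12}$.

For light $i$, Lemma 2.1 and the variance bound give

$$\eta_i+|m_i-b_i|\preceq\Lambda^{-3}w_i,\qquad w_i+|T_{ii}|\preceq\varepsilon\Lambda^{-3}.\tag{3.2}$$

So Lemma 2.2 applies. With $\pi_i=P(z_i<q_i)$, the binomial Chernoff bound gives $|\hat\pi_i/\pi_i-1|\preceq\Lambda^{-9}$.

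*Step 2: the mean of $\mathbf G_1$.* Fix a class $I$ of size $s$ and common width $w$. Let $\mathbf T_I$ consist of the rows of $\mathbf T$ in $I$. We have

$$\mathbf G:=E\mathbf G_1=E(\boldsymbol\psi_I\mathbf x^\top)(\mathbf I+\mathbf T)^\top.$$

Consider $E(\boldsymbol\psi_I\mathbf x^\top)-\sigma^2\mathbf T_I$. By Lemma 2.2 and (3.2), its $(i,l)$ entry has absolute value $\preceq\Lambda^{-3}|T_{il}|$ for $l\ne i$, and $\preceq\varepsilon\Lambda^{-3}$ for $l=i$. Put $\mathbf G_0=\sigma^2\mathbf T_I(\mathbf I+\mathbf T)^\top$, which has rank at most $2K$. Then

$$\|\mathbf G-\mathbf G_0\|\preceq\varepsilon\Lambda^{-3},\qquad\|\mathbf G_0\|\le C\varepsilon,\qquad\|\mathbf G\|_F\le Cw\sqrt s.\tag{3.3}$$

The last bound holds because each row of $E(\boldsymbol\psi_I\mathbf x^\top)$ has norm at most $C(w+\eta_i)$.

*Step 3: fluctuations.* Put

$$\kappa=(sw^{2-\beta}/N)^{1/2},\qquad\nu=w^{1-\beta/2}+w\sqrt s.$$

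Since $Nw^\beta\ge1$ and $w\le1$, we have $\kappa\le\nu\le2\sqrt N\kappa$. We claim that every fixed matrix $\mathbf A$ with $p$ rows and at most $p$ columns satisfies

$$\|(\mathbf G_1-\mathbf G)\mathbf A\|\preceq\kappa\|\mathbf A\|+\nu\|\mathbf A\|_F/\sqrt N.\tag{3.4}$$

Consider one summand $\mathbf M=\boldsymbol\psi_I(\mathbf z)(\mathbf z-\mathbf z')^\top\mathbf A$. The indicators $J_i=1\{\xi_i\le2w\}$ are independent and have means at most $Cw^\beta$. By (2.1) and the Chernoff bound, the following event $\mathcal E$ holds w.o.p.:

$$\max_{i\in I}|r_i|\le w/4,\qquad\sum_{i\in I}J_i\le C(sw^\beta+\log^2n),\qquad\|\mathbf A^\top(\mathbf z-\mathbf z')\|\le C\|\mathbf A\|_F\log^2n.$$

On $\mathcal E$ we have $|\psi_i|\le Cw^{1-\beta}J_i$, and therefore

$$\|\mathbf M\|\preceq w^{-\beta/2}\nu\|\mathbf A\|_F\le\sqrt N\nu\|\mathbf A\|_F.$$

For unit vectors $\mathbf a$ and $\mathbf b$,

$$E\|\mathbf M^\top\mathbf a\|^21_{\mathcal E}\preceq\|\mathbf A\|_F^2\,E\Big(w^{1-\beta}\sum_i|a_i|J_i\Big)^2\le C\nu^2\|\mathbf A\|_F^2,$$

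$$E\|\mathbf M\mathbf b\|^21_{\mathcal E}\preceq sw^{2-\beta}\|\mathbf A\|^2=N\kappa^2\|\mathbf A\|^2.$$

The second bound uses (2.1) for $(\mathbf z-\mathbf z')^\top\mathbf A\mathbf b$. By the Cauchy–Schwarz inequality, the exceptional events contribute less than any power of $1/n$, in relative terms, to this bound and to $\|E\mathbf M\|/\|\mathbf A\|_F$. Applying (R2) to the truncated and centered summands proves (3.4).

Now apply (3.4) to $\mathbf G_2$, first with $\mathbf A=\mathbf I$ and then with each coordinate vector. With (3.3) and $p/N\preceq1$, this gives

$$\|\mathbf G_2\|\preceq\nu,\qquad\|\mathbf G_2\|_F\preceq\sqrt N\kappa.$$

The matrix $\mathbf G$ satisfies the same bounds. Since $\mathbf G_1$ and $\mathbf G_2$ are independent, two more applications of (3.4) give

$$\|\mathbf G_1\mathbf G_2^\top-\mathbf G\mathbf G^\top\|\le\|(\mathbf G_1-\mathbf G)\mathbf G_2^\top\|+\|(\mathbf G_2-\mathbf G)\mathbf G^\top\|\preceq\kappa\nu.$$

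By (3.1), $w\sqrt s\preceq\Lambda^3\varepsilon$. Using $w\ge\delta$, $\beta\ge1$ and $\delta\sqrt N\le\varepsilon$, we obtain

$$\kappa\nu=\frac{w\sqrt s\;w^{1-\beta}}{\sqrt N}+\frac{sw^2}{\sqrt{Nw^\beta}}\le\frac{w\sqrt s\;\delta\sqrt N}{N\delta^\beta}+\frac{sw^2}{\sqrt{N\delta^\beta}}\preceq\varepsilon^2\Lambda^{-3}.$$

Together with (3.3), this yields

$$\|\mathbf G_1\mathbf G_2^\top-\mathbf G_0\mathbf G_0^\top\|\preceq\varepsilon^2\Lambda^{-3}.\tag{3.5}$$

*Step 4: the new estimate.* Let $\mathbf P_I$ project onto $V_I$. Since $\mathbf G_0$ has rank at most $2K$, the left side of (3.5) bounds $\|(\mathbf I-\mathbf P_I)\mathbf G_1\mathbf G_2^\top\|$. Hence $\|(\mathbf I-\mathbf P_I)\mathbf G_0\|^2\preceq\varepsilon^2\Lambda^{-3}$, and the same bound holds with $\mathbf T_I$ in place of $\mathbf G_0$. There are $O(\log n)$ classes, and the range of $\mathbf P$ contains the heavy axes. Thus

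$$\|(\mathbf I-\mathbf P)\mathbf T\|\preceq\varepsilon\Lambda^{-3/2}.$$

We have $(\mathbf I-\mathbf P)(\mathbf I-\hat{\boldsymbol\Sigma}^{-1/2})=\mathbf 0$ and

$$\boldsymbol\Sigma-\mathbf I=\{\mathbf I-\hat{\boldsymbol\Sigma}^{-1/2}+\mathbf T\boldsymbol\Sigma^{-1/2}\}(\boldsymbol\Sigma+\boldsymbol\Sigma^{1/2}).$$

Therefore

$$\|\boldsymbol\Sigma-\mathbf I-\mathbf P(\boldsymbol\Sigma-\mathbf I)\mathbf P\|\le2\|(\mathbf I-\mathbf P)(\boldsymbol\Sigma-\mathbf I)\|\preceq\varepsilon\Lambda^{-3/2}.$$

The rank of $\mathbf P$ is $\preceq\Lambda^{12}$, and $\mathbf S$ is independent of $\mathbf P$. Bounding each entry in an orthonormal basis of the range of $\mathbf P$ gives

$$\|\mathbf P(\mathbf S/\hat\sigma^2-\boldsymbol\Sigma)\mathbf P\|\preceq\Lambda^{12}n^{-1/2}\le\varepsilon\Lambda^{-6}.$$

Finally, $\boldsymbol\Sigma-\mathbf I$ is nonnegative definite of rank at most $K$, so the operation $[\cdot]_K$ at most doubles the error. The output has error $\preceq\varepsilon\Lambda^{-3/2}$, which is below $\varepsilon/\Lambda$ for large $n$. □

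### 3.2. The case $\gamma>\gamma_\beta$

**THEOREM 3.2.** *Suppose (C1) and $(\mathrm H_\beta)$ hold, with $0<\beta\le2$. Let $\boldsymbol\mu=\mathbf 0$ and $\sigma=1$. Fix $k\ge3$ and*

$$\gamma>\gamma_\beta+\frac4{\beta k}.$$

*There are two finite families of covariance matrices, with exactly $k-1$ and exactly $k$ spikes respectively, such that:*

*(i) every spike lies in $[1+n^{-\gamma},\,1+Cn^{-\gamma}]$;*

*(ii) the laws of the sample, averaged over the two families, have total variation distance tending to zero.*

*Consequently, for every estimator of the number of spikes, the largest error probability over these families is at least $1/2-o(1)$.*

**PROOF.** *Step 1: construction.* Let $h$ be the largest even integer not exceeding $p/(2k)$, and form $k$ blocks as in Section 2. The remaining coordinates are pure noise under both hypotheses and are discarded. For $\omega\in\Omega$, put

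$$\mathbf s_l=(\omega_{l1},-\omega_{l1},\dots,\omega_{lh},-\omega_{lh})^\top.$$

Let $\mathbf u_l$ equal $\mathbf s_l/\sqrt{2h}$ on block $l$ and zero elsewhere. With $\theta=k^2n^{-\gamma}$ and $\tau=\pm1$, define

$$\mathbf D_{\tau,\omega}=\theta\sum_{l=1}^{k-1}(\mathbf u_l-\mathbf u_{l+1})(\mathbf u_l-\mathbf u_{l+1})^\top+\theta(\mathbf u_k-\tau\mathbf u_1)(\mathbf u_k-\tau\mathbf u_1)^\top,$$

and $\boldsymbol\Sigma_{\tau,\omega}=(\mathbf I-\mathbf D_{\tau,\omega})^{-2}$. We call the $l$th of these $k$ summands the link between blocks $l$ and $l+1$, with indices taken modulo $k$.

Let $\theta\mathbf L_\tau$ be the matrix of $\mathbf D_{\tau,\omega}$ in the orthonormal system $(\mathbf u_l)$. For $0\le j<k$, the eigenvalues of $\mathbf L_+$ are $4\sin^2(\pi j/k)$ and those of $\mathbf L_-$ are $4\sin^2\{\pi(2j+1)/(2k)\}$. The ranks are thus $k-1$ and $k$, and all nonzero eigenvalues lie in $[4/k^2,4]$. This proves (i).

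Put $d_\tau=\det(\mathbf I-\theta\mathbf L_\tau)$, so that $d_\tau\le1$ and $d_\tau\to1$. In the expansion of this determinant, only the two cyclic shifts depend on $\tau$. Since $\gamma>2/k$,

$$|d_+-d_-|=4\theta^k=o(1/n).\tag{3.6}$$

*Step 2: decomposition of one observation.* Let $F_l$ be the function in Lemma 2.3 for the signs $\mathbf s_l$, and let $\mathbf y^{(l)}$ be the $l$th block of $\mathbf y$. One observation has density

$$P_{\tau,\omega}(\mathbf y)=d_\tau\prod_{l=1}^kF_l(\mathbf y^{(l)};t_l),\qquad t_l=\frac{\theta}{\sqrt{2h}}\sum_j(\mathbf L_\tau)_{lj}\,\mathbf u_j^\top\mathbf y.$$

On the set $\mathcal A=\{\max_l|\mathbf u_l^\top\mathbf y|\le\log^2n\}$ we have $|t_l|\le\varrho:=4\theta\log^2n/\sqrt{2h}$.

Outside $\mathcal A$, the vector $\mathbf x=(\mathbf I-\mathbf D_{\tau,\omega})\mathbf y$ satisfies $|\mathbf u_l^\top\mathbf x|>\frac12\log^2n$ for some $l$. Truncate its entries at $(2h\log n)^{1/2}$. By the tail condition, this changes $\mathbf x$ with probability $O(1/(n\log^2n))$. The truncated sum has mean zero, because the entries of $\mathbf u_l$ sum to zero. Bernstein's inequality then gives

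$$P_{\tau,\omega}(\mathcal A^c)=o(1/n).\tag{3.7}$$

Put $\zeta=(h\varrho^\beta\log n)^{1/2}$. The assumption on $\gamma$ gives

$$\zeta=n^{-\beta(\gamma-\gamma_\beta)/2+o(1)},\qquad\zeta^{k/2}=o(1/n).\tag{3.8}$$

On $\mathcal A$, write $F_l(\mathbf y^{(l)};t_l)=\underline F_l+R_l$, where $\underline F_l=\inf_{|t|\le\varrho}F_l(\mathbf y^{(l)};t)$ and $R_l\ge0$. Then

$$1_{\mathcal A}P_{\tau,\omega}=\sum_{J\subset\{1,\dots,k\}}P^J_{\tau,\omega},\qquad P^J_{\tau,\omega}=d_\tau1_{\mathcal A}\prod_{l\in J}R_l\prod_{l\notin J}\underline F_l.$$

Since $\mathbf x^{(l)}=\mathbf y^{(l)}-t_l\mathbf s_l$, on $\mathcal A$ we have

$$\frac{R_l}{F_l(\mathbf y^{(l)};t_l)}\le1-\inf_{|t|\le2\varrho}\frac{F_l(\mathbf x^{(l)};t)}{F_l(\mathbf x^{(l)};0)}.$$

Under $P_{\tau,\omega}$, the right sides are independent for different $l$. Lemma 2.3(i) therefore gives

$$\int P^J_{\tau,\omega}\le(C\zeta)^{|J|}.\tag{3.9}$$

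*Step 3: cancellation around the cycle.* Suppose that $J$ omits two adjacent blocks $l$ and $l+1$. Obtain $\omega'$ from $\omega$ by negating $\omega_{l+1},\dots,\omega_k$; if $l=k$, put $\omega'=\omega$. Then $\mathbf D_{-,\omega'}$ differs from $\mathbf D_{+,\omega}$ only in the sign within link $l$. That link affects only the shifts of blocks $l$ and $l+1$, neither of which belongs to $J$. The set $\mathcal A$ and the functions $\underline F_j$ are unchanged by these negations. Hence

$$P^J_{-,\omega'}/d_-=P^J_{+,\omega}/d_+.$$

The map $\omega\mapsto\omega'$ is a bijection of $\Omega$, so the two sides have the same average.

Any other set $J$ meets every adjacent pair, and so $|J|\ge k/2$. Put $\bar P_\tau=E_\omega P_{\tau,\omega}$. From (3.6)–(3.9),

$$\|\bar P_+-\bar P_-\|_1\le C(\theta^k+\zeta^{k/2})+o(1/n)=o(1/n).$$

It follows that

$$\|\bar P_+^{\otimes n}-\bar P_-^{\otimes n}\|_1\to0.\tag{3.10}$$

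*Step 4: a common $\omega$ for all observations.* We check the hypotheses of Lemma 2.4 for each $\tau$. Condition (a) holds by construction.

For (b), the function $P^\emptyset_{\tau,\omega}$ lies below both $P_{\tau,\omega}$ and $f^{\otimes2kh}$. Its integral is at least $1-C\zeta-o(1/n)$. Hence $\|P_{\tau,\omega}-\bar P_\tau\|_1\le C(\zeta+1/n)$, which is at most $n^{-\alpha}$ for some $\alpha>0$.

For (c), put $Q_*=Q^{\otimes k}$, with $Q$ from Lemma 2.3(ii). Then $\int_{\mathcal A}P_{\tau,\omega}^2/Q_*\le n^C$. Markov's inequality and (3.7) give

$$P_{\tau,\omega}\{P_{\tau,\omega}>n^{C+2}Q_*\}=o(1/n).$$

Also $\bar P_\tau\{\bar P_\tau<n^{-2}Q_*\}\le n^{-2}$. These two bounds prove (c) on average over $\omega$. By (a), the probability in (c) does not depend on $\omega$.

Lemma 2.4 and (3.10) now prove (ii). The last assertion follows because the two average error probabilities of any test sum to at least one minus the total variation distance. □

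**COROLLARY 3.3.** *Suppose (C1), $(\mathrm E_\beta)$ and $(\mathrm H_\beta)$ hold, with $1\le\beta<2$. An estimator that is consistent at exponent $\gamma$ exists if $\gamma<1/\beta-1/2$, and does not exist if $\gamma>1/\beta-1/2$.*

**PROOF.** Apply Theorem 3.1 in the first case. In the second, apply Theorem 3.2 with any $k\ge3$ such that $k>4/\{\beta(\gamma-\gamma_\beta)\}$. □

### 3.3. Discussion and further remarks

The eigenvectors of the spikes in Theorem 3.2 have entries of order at most $p^{-1/2}$, and all the gaps $\lambda_i-1$, for the spikes, are of the same order. So the exponent in Corollary 3.3 is not improved by assuming delocalized eigenvectors or comparable spikes. Nor is it improved by knowledge of $f$, $\boldsymbol\mu$ and $\sigma$, or by unlimited computation.

Under the conditions of the corollary, the exponent in Theorem 3.1(i) is also optimal among rates that hold for every fixed $k$. Indeed, an estimator of $\boldsymbol\Sigma$ with error $o_P(n^{-\gamma})$ gives an estimator of $k$ that is consistent at exponent $\gamma$.

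The procedure of Section 3.1 is designed to establish attainability. Its tuning is far too conservative for practical sample sizes. It also depends on the exact form of (1.1), since additional smooth measurement error would remove the edge.

## 4. Examples

Both conditions on $f$ are preserved by increasing affine maps, so they can be checked before standardization.

The gamma density $f(x)\propto x^{\beta-1}e^{-x}$, with $1\le\beta<2$, clearly satisfies $(\mathrm E_\beta)$. In $(\mathrm H_\beta)$, the region $x\le2\varrho$ contributes at most $C\varrho^\beta$. By the mean value theorem, the rest contributes at most

$$C\varrho^2\int_{2\varrho}^\infty x^{\beta-3}(1+x)^2e^{-x}dx\le C\varrho^\beta.$$

The same argument applies to the Weibull law with shape $\beta$, and to the beta law with parameters $\beta\le\beta'$.

If $f$ has finite Fisher information $\mathcal I$, the Cauchy–Schwarz inequality bounds the integral in $(\mathrm H_2)$ by $\mathcal I\varrho^2$. Under the tail condition, Theorem 3.2 then excludes consistency at every exponent $\gamma>0$.

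The first two rows of the following table cover all five populations in the simulations of BCF.

| Population | Attainable exponents | Unattainable exponents |
|---|---|---|
| Normal, $t_4$, $t_5$, $t_{10}$ | none positive | $\gamma>0$ |
| $\chi^2_3$ | $\gamma<1/6$ | $\gamma>1/6$ |
| Exponential, uniform | $\gamma<1/2$ | $\gamma>1/2$ |
| Gamma or Weibull, shape $\beta\in[1,2)$ | $\gamma<1/\beta-1/2$ | $\gamma>1/\beta-1/2$ |

For the $\chi^2_3$ population with $c=1/3$, the setting of BCF, AIC requires approximately $\lambda_k>1.95$. An outlying sample eigenvalue requires approximately $\lambda_k>1.58$. The smallest requirement that works for every fixed $k$ is $\lambda_k\ge1+n^{-1/6+o(1)}$.

## 5. Concluding remarks and conjectures

The gap condition for AIC is the same for every population with a finite fourth moment. The best possible gap condition depends on the population, and for the densities in Corollary 3.3 its exponent is determined by the order of the edge. We have not settled the boundary case $\gamma=\gamma_\beta$, and we have not treated unbounded spikes.

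Under the conditions of Corollary 3.3, let $\gamma(k)$ be the supremum of the attainable exponents when the number of spikes is known to be at most $k$. For $k\ge3$, our theorems give

$$\gamma_\beta\le\gamma(k)\le\gamma_\beta+\frac4{\beta k}.$$

**CONJECTURE 1.** *For the gamma population with shape $1<\beta<2$, the difference $\gamma(k)-\gamma_\beta$ is positive and of exact order $1/k$.*

Our proofs require a bounded density. For an unbounded one, we expect the estimation of individual variances to become the limiting factor.

**CONJECTURE 2.** *For the gamma population with shape $\beta<1$ and unknown mean, the critical exponent is $1/2$.*

## Appendix

In A.1 and A.2 we use two consequences of $(\mathrm E_\beta)$. For all $u>0$, the density and distribution function of $\xi$ satisfy

$$f_\xi(u)\le C\min(u,1)^{\beta-1},\qquad P(\xi\le u)\ge C^{-1}\min(u,1)^\beta.\tag{A.1}$$

### A.1. Proof of Lemma 2.1

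By (2.1), all $N$ copies satisfy $|r|\le\eta\log^2n$ w.o.p. Some copy has $\xi\le\delta$ w.o.p. Hence $|m-b|\le\delta+\eta\log^2n$.

Let $u$ be the smallest number $2^j\delta$, $j\ge0$, with $u\ge4\eta\log^2n$. Every copy with $\xi\le u/2$ lies in $[m,m+u]$. If $u\le1$, there are at least $Nu^\beta/C$ such copies w.o.p., so $t\le u$. If $u>1$, then $t\le u$ trivially. Thus $t\preceq\delta+\eta$.

For the last assertion we may assume $\eta>0$. Let $H$ be the distribution function of $\xi+r$. For $a'\in\mathbb R$ and $0<u\le1/\Lambda$, put $V=a'+u-r$. By (A.1),

$$H(a'+u)-H(a')\le Cu\,E[\min(V,1)^{\beta-1};V>0],$$

$$H(a'+u)\ge C^{-1}E[\min(V,1)^\beta;V>0].$$

Split the first expectation at $V=C_1u$, where $C_1$ is a large constant. The part with $V>C_1u$ contributes at most $H(a'+u)/2$. By (R1), $V$ has density at most $C/\eta$, so the other part contributes at most $Cu^{\beta+1}/\eta$. Therefore

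$$H(a'+u)\le2H(a')+Cu^{\beta+1}/\eta.$$

Choose $a'$ with $H(a')=\log^2n/N$. Then $m-b\le a'$ w.o.p. By the Chernoff bound, for every grid point $u\le1/\Lambda$, the interval $[m,m+u]$ contains at most $C(\log^2n+Nu^{\beta+1}/\eta)$ copies w.o.p. If $t\le1/\Lambda$, we conclude that

$$Nt^\beta/\log n\le C(\log^2n+Nt^{\beta+1}/\eta).$$

Since $Nt^\beta\ge N\delta^\beta$ exceeds every power of $\log n$, this forces $\eta\le Ct\log n$. □

### A.2. Proof of Lemma 2.2

We have $3w/4\le q-b\le5w/4$, and $E|r|^j\le Cw^j$ for $j\le4$. The variables $\xi$ and $r$ are independent, so

$$C^{-1}w^\beta\le P(\xi<w/2)P(|r|\le w/4)\le\pi\le CE(w+|r|)^\beta\le Cw^\beta.$$

Also $|\phi|\le(2w+|r|)1\{\xi\le2w+|r|\}$ and $|x_1|\le C(1+\xi)$. Hence $|E\phi x_1|\le Cw^{1+\beta}\le C\pi w$.

Fix $l\ge2$ and put $\chi(u)=E\min(z-e_lx_l+u-q,0)$. Then $\chi'(u)=P(z-e_lx_l+u<q)$. By (A.1) and Jensen's inequality,

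$$|\chi''(u)|\le CE(w+|u|+|r-e_lx_l|)^{\beta-1}\le C(w+|u|)^{\beta-1}.$$

Since $|e_l|\le w$, Taylor's formula gives

$$E\phi x_l=E\,x_l\chi(e_lx_l)=\sigma^2e_l\chi'(0)+O(e_l^2w^{\beta-1}),$$

$$\pi=E\chi'(e_lx_l)=\chi'(0)+O(|e_l|w^{\beta-1}).$$

The result follows because $|e_l|\le\eta$ and $w^{\beta-1}\le C\pi/w$. □

### A.3. Proof of Lemma 2.3

(i) Put

$$r_i(t)=\{f(x_i-ts_i)/f(x_i)\}^{1/2}-1,\qquad R_i=\sup_{|t|\le2\varrho}|r_i(t)|.$$

By $(\mathrm H_\beta)$, we have $ER_i^2\le C\varrho^\beta$ and

$$Er_i(t)=-\frac12\int\Big(\sqrt{f(x-ts_i)}-\sqrt{f(x)}\Big)^2dx\in[-C\varrho^\beta,0].$$

Divide $[-2\varrho,2\varrho]$ into at most $C/\varrho$ intervals $B$ of length at most $\varrho^2$. Put $r_i(B)=\inf_{t\in B}r_i(t)$, so that $|r_i(B)|\le R_i$. Condition $(\mathrm H_\beta)$ at scale $\varrho^2$ and the Cauchy–Schwarz inequality give $|Er_i(B)|\le C\varrho^\beta$. By symmetrization and the maximal inequality for Rademacher sums,

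$$E\max_B\Big|\sum_ir_i(B)\Big|\le Ch\varrho^\beta+C\sqrt{\log n}\;E\Big(\sum_iR_i^2\Big)^{1/2}\le C(h\varrho^\beta\log n)^{1/2}.$$

The random variable in (i) is at most $2\max_B|\sum_ir_i(B)|+4\sum_iR_i^2$. This is trivial if $\sum R_i^2>1/4$. Otherwise it follows from $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. Taking expectations proves (i).

(ii) Let $q$ be the density proportional to $\sup_{|t|\le\varrho}f(\cdot+t)$, and put $Q=q^{\otimes2h}$. For an interval $B\subset[-\varrho,\varrho]$ of length at most $\varrho^2$, put $f_B=\sup_{t\in B}f(\cdot+t)$. Condition $(\mathrm H_\beta)$ gives

$$f_B\le2q,\qquad\int f_B\le1+C\varrho^\beta,\qquad\int(\sqrt{f_B}-\sqrt q)^2\le C\varrho^\beta.$$

Hence

$$\int f_B^2/q=2\int f_B-1+\int(f_B-q)^2/q\le1+C\varrho^\beta.$$

Cover $[-\varrho,\varrho]$ by at most $C/\varrho$ such intervals. On each, bound every factor of $F$ by $f_B$ or $f_{-B}$. The integral in (ii) is then at most $(C/\varrho)(1+C\varrho^\beta)^{2h}\le n^C$. □

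### A.4. Proof of Lemma 2.4

Let $B=n^C$ be the bound in (c). Put $r_{\mathbf y}(\omega)=P_\omega(\mathbf y)/\bar P(\mathbf y)$ if this ratio is at most $B$, and $r_{\mathbf y}(\omega)=0$ otherwise. For $z\in\Omega$, define

$$\Phi(z)=\int r_{\mathbf y}(\omega)\,r_{\mathbf y}(\omega z)\,\bar P(\mathbf y)\,d\mathbf y.$$

By (a), this does not depend on $\omega$, and it is invariant under permutations of $z$ within blocks. Let $\rho_l$ be the mean of the entries of $z_l$.

*Fourier expansion.* The characters of $\Omega$ are indexed by $S=(S_1,\dots,S_k)$, where each $S_l\subset\{1,\dots,h\}$ is identified with its complement. The coefficient of $\Phi$ at $S$ is $\int\hat r_{\mathbf y}(S)^2\bar P\ge0$. It depends only on the type $\mathbf d=(d_l)$, where $d_l=\min(|S_l|,h-|S_l|)$. Let $W_{\mathbf d}$ be the sum of the coefficients of type $\mathbf d$, and put $|\mathbf d|=\sum d_l$. Then

$$\Phi(z)=\sum_{\mathbf d}W_{\mathbf d}\prod_{l=1}^k\mathcal K_{d_l}(z_l),\qquad\mathcal K_d(z_l)=\binom hd^{-1}\sum_{|S|=d}\prod_{i\in S}z_{li}.$$

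Here $W_{\mathbf 0}\le1$ and $\sum W_{\mathbf d}\le B$. Since $r_{\mathbf y}$ is an even function and $h$ is even, $W_{\mathbf d}=0$ when $|\mathbf d|$ is odd.

*Low degrees.* Extend $r_{\mathbf y}-1$ by zero to a function $v$ on $\{\pm1\}^{kh}$. At a nontrivial character of $\Omega$, we have $\hat v(S)=2^{-k}\hat r_{\mathbf y}(S)$. Take $q=1+1/\log n$. Since $|v|\le B$ and $\|v\|_1\le2$,

$$\|v\|_q^2\le(B^{q-1}\|v\|_1)^{2/q}\le C\|v\|_1.$$

Apply (R3), integrate against $\bar P$, and use (b) and (c). For every fixed $d_*$, this gives

$$\sum_{0<|\mathbf d|\le d_*}W_{\mathbf d}\le C(\log n)^{d_*}n^{-\alpha}\to0.\tag{A.2}$$

*High degrees.* For complex $u$,

$$\Big|\prod_i(1+uz_{li})\Big|\le\exp(h|u||\rho_l|+h|u|^2/2).$$

Use Cauchy's estimate on the circle $|u|=d/\{h\max(|\rho_l|,\sqrt{d/h})\}$, together with $\binom hd\ge(h/d)^d$. For $d\ge1$ we obtain

$$|\mathcal K_d(z_l)|\le\{5\max(|\rho_l|,\sqrt{d/h})\}^d.\tag{A.3}$$

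Suppose now that $\max_l|\rho_l|\le n^{-\alpha/5}$. The right side of (A.3) decreases in $d$ for $d\le h/100$. Hence there is a constant $d_0$ such that $|\mathcal K_d(z_l)|\le1/(Bn^2)$ for $d_0\le d\le h/100$.

The same bound holds for $h/100<d\le h/2$. To see this, note that the average of $\mathcal K_d^2$ over $\{\pm1\}^h$ is $\binom hd^{-1}\le2^{-h/100}$. The function $\mathcal K_d$ is constant on the set of vectors with mean $\rho_l$, and that set has probability at least $e^{-h\rho_l^2}/(h+1)$. So $\mathcal K_d(z_l)$ is exponentially small.

Since $|\mathcal K_d|\le1$, the types with some $d_l\ge d_0$ contribute at most $n^{-2}$ to $\Phi(z)$. Every other nonzero type with positive weight has $2\le|\mathbf d|\le kd_0$. By (A.2) and (A.3),

$$\Phi(z)\le1+o(1)\Big(\sum_l\rho_l^2+\frac1h\Big)\qquad\text{uniformly for }\max_l|\rho_l|\le n^{-\alpha/5}.\tag{A.4}$$

*The second moment.* Let $L_\omega=\prod_{j=1}^nr_{\mathbf y_j}(\omega)$ if this product is at most $\exp(n^{1-\alpha/2})$, and let $L_\omega=0$ otherwise. For $1\le r\le B$, we have $r\log r\le(r-1)(1+\log B)$. By (b), therefore,

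$$\int\log_+r_{\mathbf y}(\omega)\,P_\omega(\mathbf y)\,d\mathbf y\le Cn^{-\alpha}\log n.$$

Markov's inequality and (c) show that both truncations have probability $o(1)$ under $P_\omega^{\otimes n}$. Hence $\int L_\omega\bar P^{\otimes n}\to1$.

For $z$ uniform on $\Omega$, Hoeffding's inequality gives $P(|\rho_l|>t)\le4e^{-ht^2/2}$. Use (A.4) when $\max_l|\rho_l|\le n^{-\alpha/5}$, and the bound on $L_\omega$ otherwise. Since $n/h$ is bounded,

$$\int(E_\omega L_\omega)^2\bar P^{\otimes n}\le E\exp\Big\{o(1)\Big(1+h\sum_l\rho_l^2\Big)\Big\}+4k\exp\Big(n^{1-\alpha/2}-\tfrac12hn^{-2\alpha/5}\Big)=1+o(1).$$

Thus $E_\omega L_\omega\to1$ in $L^2(\bar P^{\otimes n})$. The full likelihood ratio of $E_\omega P_\omega^{\otimes n}$ to $\bar P^{\otimes n}$ differs from $E_\omega L_\omega$ by $o(1)$ in $L^1$. This proves the lemma. □
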